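\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\diam}{diam}

\title{On the Monge problem for random max-plus transportation in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the max-plus transportation problem between $m$ sources and $n$ receivers placed at random on the flat two-dimensional torus, with zero weights and with the cost given by an arbitrary norm. We ask how many sources are needed for some optimal plan to be induced by a map. We prove that there is a sharp threshold, and that the critical relative surplus $m/n-1$ has the order of $f(\log n)/\log n$, where $f(N)$ is the expected number of vertices of the convex hull of $N$ random points in the unit ball of the norm. In particular, the critical surplus has order $(\log n)^{-2/3}$ for the Euclidean norm and $\log\log n/\log n$ for every polygonal norm.
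\end{abstract}

\maketitle

\section{Introduction}

Barrios, Mayorga and Stepanov \cite{BMS} recently studied the analogue of the discrete Monge--Kantorovich problem over the max-plus semiring. This paper concerns the corresponding problem of Monge, in which the plan has to come from a map.

\subsection{Motivation of the question}
Suppose that $m$ sources and $n$ receivers are given, and that the channel between the source $i$ and the receiver $j$ has cost $c_{i,j}$. We work in what is called in \cite{BMS} the \emph{fundamental} case, where both max-plus measures have all their weights equal to zero. A \emph{plan} is then a matrix $[h_{i,j}]$ with entries in $[-\infty,0]$ having a zero in each row and in each column. It is \emph{optimal} if it minimizes $\max_{i,j}(c_{i,j}+h_{i,j})$.

We call $h$ a \emph{Monge plan} if each row has exactly one finite entry, so that each source uses a single channel. Monge plans correspond to surjections from the sources to the receivers, and hence exist for all $m\ge n$. This is a feature of the max-plus setting: between classical uniform measures there is a transport map only when $n$ divides $m$.

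For $m=n$ the Monge plans are the perfect matching plans of \cite{BMS}. It may happen that none of them is optimal, although for independent Bernoulli costs an optimal one usually exists \cite[Example~4.10 and Theorem~5.5]{BMS}. If the sources and the receivers are scattered over a planar region and the cost is the distance, the costs are far from independent. \emph{How many spare sources does it then take for a Monge plan to be optimal?}

\subsection{Geometric interpretation and earlier work}
When the cost is a distance, the optimal tropical cost is the Hausdorff distance between the two samples. For $m=n$ the least cost of a Monge plan is their minimax matching length. In the unit square the former has order $n^{-1/2}(\log n)^{1/2}$, while the latter has order $n^{-1/2}(\log n)^{3/4}$ by the work of Leighton and Shor \cite{LS}; the leading term was recently obtained in \cite{COPW}. So some surplus is necessary in the plane. In dimension at least three the two orders agree \cite{SY}, and P\'erez-Gim\'enez and Raz \cite{PR} have announced that the two quantities are equal with high probability. The effect of a surplus on the \emph{average} matching distance has been studied, e.g., in \cite{AALS,Kan}. We know of no earlier work on the surplus that closes the gap in the plane.

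The following heuristic shows why this case is delicate. Rescale so that the Hausdorff distance is one and the unit ball $K$ has area one. The receivers then have density about $\Lambda=\log n$. For equal densities, the probability that a region $A$ holds more receivers than $A+K$ holds sources is roughly
\[
\exp\Big(-\Lambda\big(\sqrt{|A+K|}-\sqrt{|A|}\big)^2\Big).
\]
By the Brunn--Minkowski inequality this is at most $e^{-\Lambda}=1/n$, with equality for \emph{every} homothet $A$ of $K$. Thus obstructions of all sizes are critical at once, and the answer is decided by terms of lower order.

\subsection{Contribution of this paper}
Let $f_K(N)$ be the expected number of vertices of the convex hull of $N$ independent uniform points in $K$. For every norm we prove the following statements, which together form Theorem~\ref{thm:main}.
\begin{itemize}
\item There is a critical number of sources $m_n^*$. The probability that an optimal Monge plan exists passes from $0$ to $1$ as $m$ crosses a window of width $O(n/\log n)$ around $m_n^*$.
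\item The critical surplus satisfies
\[
m_n^*-n\asymp \frac{n\,f_K(\log n)}{\log n},
\]
and so is much larger than the window. Its order is $n(\log n)^{-2/3}$ for the Euclidean norm, but $n\log\log n/\log n$ for the $\ell_1$ and $\ell_\infty$ norms.
\end{itemize}
The dependence on the norm is invisible in the orders of the Hausdorff distance and of the minimax matching length, since all norms on the plane are equivalent.

The main step is the upper bound of Section~\ref{sec:upper}. As in \cite{LS}, we encode the boundaries of the sets that violate Hall's condition. Our code uses Macbeath regions, whose relation to random polytopes is due to B\'ar\'any and Larman \cite{BL}; see \cite{AM} for their use as the balls of a net. The point is that a long code forces a proportional gain in the Brunn--Minkowski inequality.

\section{Notation and preliminaries}

Fix a norm on $\R^2$ with closed unit ball $K$. The sources $x_1,\dots,x_m$ and the receivers $y_1,\dots,y_n$ are independent uniform points of $\R^2/\Z^2$, and $c_{i,j}$ is the distance from $x_i$ to $y_j$ induced by the norm. We always assume $m\ge n$.

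We write $|A|$ for the area of a set, $|v|$ for the Euclidean length of a vector and $\DD$ for the Euclidean unit disc. Discs, diameters and lengths are Euclidean unless stated otherwise. The letters $c,C$ denote positive constants which depend only on $K$ and may change from line to line, and $\asymp$ denotes equality up to such constants. Throughout, $\Lambda:=\log n$ is assumed sufficiently large, and ``a.a.s.'' means with probability tending to one.

\subsection{Deficient sets}
A finite set $S$ of receivers is \emph{$r$-deficient} if $S+rK$ contains fewer than $\#S$ sources. This property persists when $r$ is decreased, when sources are removed and when receivers are added.

\begin{lemma}\label{lem:hall}
The optimal tropical cost is
\[
d:=\max\Big\{\max_i\min_j c_{i,j},\ \max_j\min_i c_{i,j}\Big\}.
\]
An optimal Monge plan exists if and only if there is no $d$-deficient set.
\end{lemma}

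\begin{proof}
The formula is a case of \cite[Lemma~4.6]{BMS}: every plan costs at least $d$, and a plan is obtained by putting $0$ where $c_{i,j}\le d$ and $-\infty$ elsewhere. Given an optimal Monge plan, choose one preimage of each receiver. This matches the receivers to distinct sources at cost at most $d$. Conversely, such a matching extends to an optimal Monge plan by sending every other source to a nearest receiver. It remains to apply Hall's theorem.
\end{proof}

In particular the question is unchanged when the norm is multiplied by a constant, and from now on $|K|=1$. Considering the chords of $K$ parallel to $z$, one sees that
\begin{equation}\label{eq:shift}
|(z+K)\setminus K|\ge c\min\{|z|,1\}.
\end{equation}

\begin{lemma}\label{lem:cost}
Fix $\omega>0$. Then $\limsup_n\PP(nd^2\le\Lambda-\omega)\le e^{-\omega}$. If $m\le2n$, then also $\PP(nd^2>\Lambda+\omega)\le3e^{-\omega}$.
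\end{lemma}

\begin{proof}
The second claim follows from $\PP(d>r)\le m(1-r^2)^n+n(1-r^2)^m$. For the first, let $nr^2=\Lambda-\omega$ and let $\xi$ count the $i\le n$ for which $x_i+rK$ contains no receiver. Then $\EE\xi=n(1-r^2)^n\to e^\omega$. Separating the pairs with disjoint balls from the others and using \eqref{eq:shift}, we get
\[
\EE\xi(\xi-1)\le(\EE\xi)^2+n^2r^2e^{-nr^2}\int_{2K}e^{-cnr^2|z|}\,dz=(\EE\xi)^2+o(1).
\]
Chebyshev's inequality gives $\PP(\xi=0)\le e^{-\omega}+o(1)$.
\end{proof}

\subsection{Random polygons}
For real $t\ge1$ put $f_K(t):=f_K(\lceil t\rceil)$, and abbreviate
\[
f:=f_K(\Lambda).
\]
We use three known facts. The convex hull of $N$ independent uniform points of $K$ misses an expected proportion $f_K(N+1)/(N+1)$ of its area (Efron's identity \cite{Ef}). The function $f_K$ is increasing \cite[Theorem~1]{DGGMR}. Finally (see \cite{BL}),
\begin{equation}\label{eq:f}
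c\log\Lambda\le f\le C\Lambda^{1/3}.
\end{equation}

\subsection{The Poisson model}
In Sections~\ref{sec:lower}--\ref{sec:sharp} the receivers and the sources form independent Poisson processes $\cY$ and $\cX$ of intensities $\Lambda$ and $\beta\in[\Lambda,2\Lambda]$ respectively. We regard them as counting measures, and \emph{deficient} means $1$-deficient. For the processes in the plane set
\[
Q:=[0,\Lambda^5]^2,\qquad p(\beta):=\PP(Q\text{ contains a deficient set}),\qquad p_0:=\Lambda^{11}e^{-\Lambda}.
\]
The function $p$ is continuous and nonincreasing. The rescaled torus will have room for about $1/p_0$ copies of $Q$.

If $\xi,\xi'$ are independent Poisson variables with means $\mu\le\mu'$, then Chernoff's bound gives, for $\mu\le\tau\le\mu'$,
\begin{gather}
\PP(\xi\ge\tau)\le e^{-2(\sqrt\tau-\sqrt\mu)^2},\qquad
\PP(\xi'\le\tau)\le e^{-(\sqrt{\mu'}-\sqrt\tau)^2},\label{eq:tails}\\
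\PP(\xi\ge\xi')\le e^{-(\sqrt{\mu'}-\sqrt\mu)^2}.\label{eq:compare}
\end{gather}
The last bound also holds for a binomial $\xi'$ with mean $\mu'$, whose Laplace transform is smaller. For $A\subset U$ put $g(A,U):=\sqrt{\beta|U|}-\sqrt{\Lambda|A|}$. Writing this as $\sqrt\Lambda(\sqrt{|U|}-\sqrt{|A|})+(\sqrt\beta-\sqrt\Lambda)\sqrt{|U|}$ and squaring, we find
\begin{equation}\label{eq:g}
g(A,U)^2\ge\Lambda\big(\sqrt{|U|}-\sqrt{|A|}\big)^2+\tfrac13(\beta-\Lambda)|U\setminus A|.
\end{equation}

\section{Deficient sets when the surplus is small}\label{sec:lower}

We look for a translate of $K$ holding twice the expected number of receivers. Their convex hull is slightly smaller than $K$, which makes it easier for them to be deficient.

\begin{prop}\label{prop:lower}
One has $p(\Lambda+f/72)/p_0\to\infty$.
\end{prop}

\begin{proof}
Let $\beta=\Lambda+f/72$ and $k=\lceil2\Lambda\rceil$. Let $\mathcal Z$ be the set of points of the lattice $\Lambda^{-1}(\log\Lambda)^2\Z^2$ in $[0,1]^2$. For $z\in\mathcal Z$ let $P_z$ be the convex hull of the receivers in $z+K$, and let $\mathcal E_z$ be the event that
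\begin{enumerate}
\item[(i)] $\cY(z+K)=k$;
\item[(ii)] $\cY(z'+K)<k$ for all other $z'\in\mathcal Z$;
\item[(iii)] $\cX(P_z+K)\le k-1$.
\end{enumerate}
These events are disjoint, and each of them produces a deficient set.

Condition on (i). Then (ii) fails at $z'$ when a Poisson variable of mean $\Lambda\alpha$ is at least an independent binomial variable of mean $k\alpha$, where $\alpha=|(z'+K)\setminus(z+K)|$. By \eqref{eq:shift} and \eqref{eq:compare} this has probability at most $e^{-c(\log\Lambda)^2}$. Hence (ii) fails with conditional probability at most $\Lambda^{-2}$. For $V:=1-|P_z|\in[0,1]$, Efron's identity now gives
\begin{equation}\label{eq:V}
\EE[V\mid\text{(i), (ii)}]\ge\frac{f_K(k+1)}{k+1}-\Lambda^{-2}\ge\frac f{3\Lambda}.
\end{equation}

The mixed area of $P_z$ and $K$ is at most $|K|=1$, by monotonicity. Therefore $|P_z+K|\le4-V$. Let $\psi(\mu)=e^{-\mu}\mu^{k-1}/(k-1)!$. For $\mu\ge3\Lambda$ one has $-1\le(\log\psi)'\le-1/3$. Thus, given $\cY$, the probability of (iii) is at least
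\[
\psi\big(\beta(4-V)\big)\ge\psi(4\beta)e^{\Lambda V/3}\ge\psi(4\Lambda)e^{\Lambda V/3-f/18}.
\]
By Stirling's formula,
\[
\PP(\text{(i)})\,\psi(4\Lambda)=\frac k{4\Lambda}\,e^{-\Lambda}\Big(e^{-2\Lambda}\frac{(2\Lambda)^k}{k!}\Big)^2\ge\frac c\Lambda e^{-\Lambda}.
\]
Jensen's inequality and \eqref{eq:V} yield $\PP(\mathcal E_z)\ge c\Lambda^{-1}e^{-\Lambda+f/18}$. Summing over $z$,
\[
\PP\Big(\bigcup_z\mathcal E_z\Big)\ge q:=c\Lambda(\log\Lambda)^{-4}e^{-\Lambda+f/18}.
\]
This union depends only on a region of bounded diameter, so the experiment can be repeated $c\Lambda^{10}$ times independently inside $Q$. Since $\Lambda^{10}q\to0$, we obtain $p(\beta)/p_0\ge c(\log\Lambda)^{-4}e^{f/18}$, which tends to infinity by \eqref{eq:f}.
\end{proof}

\section{Absence of deficient sets when the surplus is large}\label{sec:upper}

\subsection{Rounding the unit ball}
Put $H:=K/2$ and fix $r_0>0$ with $r_0\DD\subset H/2$. For $w\in H$ let
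\[
E(w):=\{e\colon w+e\in H,\ w-e\in H\},\qquad u(w):=|E(w)|,
\]
and let $\delta(w)$ be the Euclidean distance from $w$ to $\partial H$. Thus $w+E(w)$ is the Macbeath region of $w$. The symmetric convex set $E(w)$ contains $\delta(w)\DD$ and lies in a strip of width $2\delta(w)$. For interior $w$ we denote by $|\cdot|_w$ the norm with unit ball $E(w)$.

Clearly $E(0)=H$ and, for $0\le t\le1$,
\begin{equation}\label{eq:concave}
E\big((1-t)w+tw'\big)\supset(1-t)E(w)+tE(w').
\end{equation}
If $w'=w+te$ with $e\in E(w)$, then $w'=(1-t)w+t(w+e)$ and $(1+t)w=w'+t(w-e)$. Hence
\begin{equation}\label{eq:slow}
(1-t)E(w)\subset E(w')\subset(1+t)E(w)\qquad\text{for }w'\in w+tE(w).
\end{equation}
It follows that $u$ is continuous and, by the Brunn--Minkowski inequality, that $\sqrt u$ is concave. So the sets $H_\eta:=\{u>\eta\}$ are open, convex and symmetric.

Let $\eta_0>0$ be a small constant and let $1/\Lambda\le\eta\le\eta_0$. No constant below depends on $\eta$. For each $\eta$ choose a symmetric convex body $B$, with smooth boundary of positive curvature, such that
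\[
H_{2\eta}\subset B\subset H_\eta,
\]
and put $B^-:=H_{8\eta}$. By \eqref{eq:concave}, and since $u\ge1/16$ on $H/2$,
\begin{equation}\label{eq:mid}
\tfrac12H\subset B^-\subset B,\qquad \tfrac12(H+B^-)\subset H_{2\eta}\subset\operatorname{int}B.
\end{equation}
On $\partial B$ we have $\eta<u\le2\eta$, whence
\begin{equation}\label{eq:delta}
c\eta\le\delta(w)\le\sqrt\eta\qquad\text{for }w\in\partial B.
\end{equation}
The \emph{weight} of a path in $\partial B$ is $\eta^{-1}\int\delta(w)\,|dw|$. Let $F$ be the weight of one full turn.

\begin{lemma}\label{lem:round}
The bodies $B$ and $B^-$ have the following properties.
\begin{enumerate}
\item $4|B^-|\ge1-512\eta f$ and $c\le F\le16f$.
\item If $\tau$ is a unit tangent vector to $\partial B$ at $w$, then $|\tau|_w\le C\delta(w)/\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We first show that
\begin{equation}\label{eq:wet}
|H\setminus H_\theta|\le16\theta f\qquad\text{for }1/\Lambda\le\theta\le1/32.
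\end{equation}
Take $N=\lfloor1/(32\theta)\rfloor$ independent uniform points in $H$. If $w$ lies in their convex hull, it is a convex combination of at most three of them. One of these, say $v$, has coefficient at least $1/3$. Then $w\pm(v-w)/2\in H$, that is, $v\in w+2E(w)$. So a point $w\notin H_\theta$ lies in the hull with probability at most $4N\theta/|H|\le1/2$. By Efron's identity,
\[
\tfrac12|H\setminus H_\theta|\le|H|\frac{f_K(N+1)}{N+1}\le8\theta f,
\]
because $N+1\le\Lambda$. This proves \eqref{eq:wet}, and $\theta=8\eta$ gives the first claim.

The outer normal segments of length $\delta(w)$ issuing from the points $w\in\partial B$ are disjoint and lie in $H$. They sweep an area of at least $\eta F$. Hence $\eta F\le|H\setminus B|\le|H\setminus H_{2\eta}|$. Moreover, $B$ may be chosen to fill an arbitrarily large part of $H_\eta$, and the last inequality in the display above is strict because $N+1>1/(32\theta)$. We therefore may and do choose $B$ with $|H\setminus B|\le16\eta f$, so that $F\le16f$. The bound $F\ge c$ follows from \eqref{eq:delta}.

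(2) Write $\delta=\delta(w)$. The set $E(w)$ has area greater than $\eta$ and lies in a strip of width $2\delta$, so it contains a segment of length $\eta/(2\delta)$. Put $s=16\delta/r_0$, which is at most $1/2$ if $\eta_0$ is small, and $w'=(1-s)w$. By \eqref{eq:concave}, $E(w')\supset\frac12E(w)+sr_0\DD$, and so
\[
u(w')>\frac\eta{4\delta}\cdot2sr_0=8\eta.
\]
By \eqref{eq:slow} we get $w'+\frac14E(w)\subset w'+\frac12E(w')\subset H_{2\eta}\subset B$. If $\nu$ is the outer unit normal of $B$ at $w$, this shows that $\langle e,\nu\rangle\le4s\langle w,\nu\rangle\le C\delta$ for all $e\in E(w)$. The longest chord of $E(w)$ parallel to $\tau$ has length $2/|\tau|_w$. Thus $\eta<u(w)\le C\delta/|\tau|_w$.
\end{proof}

\subsection{Coding a set of receivers}
Call a finite nonempty set $S\subset Q$ \emph{generic} if no two of the curves $y+\partial B$, $y\in S$, are tangent and no three have a common point. Almost surely every nonempty set of receivers in $Q$ is generic.

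For generic $S$ the boundary of $M:=S+B$ is a finite disjoint union of piecewise smooth Jordan curves, which we orient with $M$ on the left. Those of diameter greater than $r_0$ will be called the \emph{contours} of $S$. A \emph{contact} of $S$ is a pair $(y,w)\in S\times\partial B$ such that $y+w$ lies on a contour. The contacts form finitely many arcs in copies of $\partial B$. Let $L(S)$ be their total weight.

\begin{lemma}\label{lem:code}
One can assign a code to every generic set, and two integers $k,N\ge1$ to every code, so that the following holds.
\begin{enumerate}
\item The set $S$ has $k$ contours, and $N\le C(L(S)+kf)$.
\item There are at most $C_1^N\Lambda^{12k}$ codes with given $k,N$, where $C_1$ depends only on $K$.
\item If $S,S'$ have the same code and $(y,w)$ is a contact of $S$, then $\partial(S'+B)$ meets $y+w+\frac1{20}E(w)$.
\item If $S,S'$ have the same code, then $S'+B+H\subset S+K$.
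\end{enumerate}
\end{lemma}

\begin{proof}
We lift each contour to a closed path $(x(t),w(t))$ in $\R^2\times\partial B$. While $x$ runs along an arc of $y+\partial B$, let $w=x-y$; then $w$ moves counterclockwise. At a corner, where the contour passes from $y+\partial B$ to $y'+\partial B$, its tangent turns clockwise by less than $\pi$. There we keep $x$ fixed and move $w$ clockwise from $x-y$ to $x-y'$. By the theorem of turning tangents, $w(t)$ has degree $\pm1$. So the weight of its clockwise motion exceeds that of its counterclockwise motion by at most $F$. If there are $k$ contours, the total weight of the paths $w(t)$ is therefore at most $2L(S)+kF$.

Let $\kappa>0$ be a small constant. Divide $\partial B$ into consecutive arcs $I_i$ with weights in $[\kappa/2,\kappa]$; there are at most $Cf$ of them. Pick $w_i\in I_i$, put $E_i=E(w_i)$, and fix a maximal $\frac1{100}$-separated subset $\mathcal N_i$ of the plane for the norm $|\cdot|_{w_i}$. These choices do not depend on $S$.

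Cut each lifted contour into as few pieces of weight at most $\kappa$ as possible. Call a piece \emph{active} if $x$ is not constant on it. To the piece starting at $(x^0,w^0)$ assign a \emph{mark} $(i,z)$ such that $w^0\in I_i$, $z\in\mathcal N_i$ and $|x^0-z|_{w_i}\le\frac1{100}$. The \emph{code} of $S$ lists, contour by contour, the marks of the successive pieces, and records which pieces are active. Let $N$ be the total number of pieces. Assertion (1) follows from Lemma~\ref{lem:round}(1).

We claim that along the whole piece marked $(i,z)$
\begin{equation}\label{eq:piece}
w\in w_i+\tfrac1{100}E_i,\qquad x\in z+\tfrac1{50}E_i.
\end{equation}
Indeed, the path that goes from $w_i$ to $w^0$ in $I_i$ and then follows $w(t)$ has weight at most $2\kappa$. As long as it stays in $w_i+E_i$, we have $|\cdot|_{w_i}\le2|\cdot|_w$ by \eqref{eq:slow}. By Lemma~\ref{lem:round}(2), its length in the norm $|\cdot|_{w_i}$ is thus at most $C\kappa\le\frac1{100}$, and in particular it never leaves $w_i+E_i$. Since $dx$ equals either $dw$ or $0$, the claim follows.

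(2) Let $(i,z)$, $(i',z')$ be successive marks. Given $i$, there are boundedly many choices of $i'$. Applying \eqref{eq:piece} and \eqref{eq:slow} at the common endpoint of the two pieces, we get $E_i\subset2E_{i'}$ and then $z'\in z+E_{i'}$. This leaves boundedly many choices of $z'\in\mathcal N_{i'}$. The first mark of a contour has $z\in Q+K$. Since $|E_i|\ge1/\Lambda$, there are at most $Cf\Lambda|Q|\le\Lambda^{12}$ choices for it. The numbers of pieces in the individual contours and the list of active pieces contribute a factor of at most $4^N$.

(3) The point $(y+w,w)$ lies on some piece, with mark $(i,z)$, say. By \eqref{eq:piece} the corresponding piece of $S'$ supplies a point of $\partial(S'+B)$ in $y+w+\frac1{25}E_i$. By \eqref{eq:slow}, $\frac1{25}E_i\subset\frac1{20}E(w)$.

(4) Let $O$ be the open region enclosed by a boundary curve of $M$ that is not a contour. Each set $y+\operatorname{int}B$, $y\in S$, is connected, misses $\partial M$ and has diameter greater than $r_0$. So $O$ is disjoint from $M$. Let $\widehat M$ be $M$ with all such holes $O$ filled in. If $v\in O$ and $e\in H$, then either the segment $[v,v+e]$ meets $\partial O$, or $v+e\in O\subset\partial O+r_0\DD$. In both cases $v+e\in M+H$. Therefore
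\begin{equation}\label{eq:fill}
\widehat M+H=M+H\subset S+K.
\end{equation}

Let $Z$ be the union of the convex sets $z+\frac1{50}E_i$ over the marks of the active pieces. An active piece contains a point $(y+w,w)$ with $y\in S$, so \eqref{eq:piece} gives $z+\frac1{50}E_i\subset y+w_i+E_i\subset y+H$. Hence $Z+H\subset S+K$.

Parametrize corresponding contours $x(t)$ of $S$ and $x'(t)$ of $S'$ so that corresponding pieces occupy the same time intervals. The segment $[x(t),x'(t)]$ always lies in $Z$. On active pieces this is \eqref{eq:piece}, and on the other pieces both points rest where the preceding active piece left them. Thus corresponding contours are homotopic inside $Z$, and have equal winding numbers about every point outside $Z$. Off the contours, the sum of their winding numbers is the indicator of $\widehat M$. Consequently $S'+B\subset\widehat{M'}\subset\widehat M\cup Z$, where $M'=S'+B$, and (4) follows from \eqref{eq:fill}.
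\end{proof}

\subsection{The gain in the Brunn--Minkowski inequality}

\begin{lemma}\label{lem:gain}
Let $\mathcal S$ be a nonempty family of generic sets with the same code. Let $A$ be the closure of their union and let $U:=A+B+H$. Then for every $S\in\mathcal S$ one has $U\subset S+K$ and
\begin{align}
\big(\sqrt{|U|}-\sqrt{|A|}\big)^2&\ge1-512\eta f+\frac{c\eta L(S)}{\sqrt{|U|}},\label{eq:gain}\\
|U\setminus A|&\ge c\big(k+\sqrt\eta\,L(S)+\sqrt{|U|}\big).\label{eq:collar}
\end{align}
\end{lemma}

\begin{proof}
The inclusion follows from Lemma~\ref{lem:code}(4), since $S+K$ is closed.

Consider the map $(y,w,s)\mapsto y+sw$, where $(y,w)$ is a contact of $S$ and $0<s<1$. It is injective. Indeed, let $y+sw=y'+s'w'$ with $s'\le s$. The vector $y+w-y'=(1-s)w+s'w'$ is not in $\operatorname{int}B$, because $y+w\in\partial(S+B)$. By strict convexity, $s=s'$ and $w=w'$. The area element of the map is $s\langle w,\nu\rangle\,ds\,|dw|\ge sr_0\,ds\,|dw|$, where $\nu$ is the outer unit normal of $B$ at $w$.

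Put $c_1=1/(4\diam H)$. Let $W$ and $W'$ be the parts of the image given by
\[
\tfrac12-c_1\delta(w)\le s\le\tfrac12\qquad\text{and}\qquad\tfrac12\le s\le\tfrac34
\]
respectively. Then $W\subset A+\frac12B$ and $|W|\ge c\eta L(S)$. Also $W'\subset U$, and $|W'|$ is at least $c$ times the total length of the contours. By \eqref{eq:delta} and the definition of a contour, $|W'|\ge c(k+\sqrt\eta\,L(S))$.

We claim that $W$ and $W'$ do not meet $A+\frac12B^-$. Since $B^-$ is open, it is enough to show that they do not meet $S'+\frac12B^-$ for any $S'\in\mathcal S$. Let $v=y+sw\in W\cup W'$. By Lemma~\ref{lem:code}(3) there is $x'\in\partial(S'+B)$ with
\[
x'-v=(1-s)w+e,\qquad e\in\tfrac1{20}E(w).
\]
If $s\le\frac12$, then $(1-2s)w\in\frac12\delta(w)\DD\subset\frac12E(w)$, so $x'-v\in\frac12(w+E(w))$. If $s\ge\frac12$, then $x'-v\in(1-s)(w+E(w))$. In both cases $x'-v\in\frac12H$. If $v$ belonged to $S'+\frac12B^-$, then \eqref{eq:mid} would give $x'\in S'+\operatorname{int}B$, which is impossible. The claim is proved.

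Now $U\supset(A+\frac12B)+\frac32B^-$. Using the Brunn--Minkowski inequality twice, and the claim in between, we obtain
\begin{align*}
\sqrt{|U|}&\ge\sqrt{|A+\tfrac12B|}+\tfrac32\sqrt{|B^-|}\\
&\ge\sqrt{|A+\tfrac12B^-|}+\frac{|W|}{2\sqrt{|U|}}+\tfrac32\sqrt{|B^-|}
\ \ge\ \sqrt{|A|}+2\sqrt{|B^-|}+\frac{|W|}{2\sqrt{|U|}}.
\end{align*}
By \eqref{eq:mid}, $2\sqrt{|B^-|}\ge\frac12$. So \eqref{eq:gain} follows from Lemma~\ref{lem:round}(1), and we also get $|U\setminus A|\ge\frac12\sqrt{|U|}$. Together with $W'\subset U\setminus A$, this gives \eqref{eq:collar}.
\end{proof}

\begin{prop}\label{prop:upper}
There is a constant $G\ge1$, depending only on $K$, such that $p(\Lambda+Gf)\le e^{-\Lambda}$ for large $\Lambda$.
\end{prop}

\begin{proof}
Let $\beta=\Lambda+Gf$, and let $\Theta\ge1$ be a constant to be chosen. In this proof $c$ and $C$ do not depend on $\Theta$ or $G$. The \emph{scale} of a finite nonempty set $S\subset Q$ is the number $\rho\in\{1,2,4,\dots\}$ with $\rho\le\sqrt{|S+K|}<2\rho$. There are at most $C\log\Lambda$ scales. We encode the sets of scale $\rho$ using
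\[
\eta=\min\{\eta_0,\Theta\rho/\Lambda\}.
\]
Let $\mathcal S$ be the family of all generic sets with a given scale and a given code, and let $A,U$ be as in Lemma~\ref{lem:gain}. These sets are not random. If $\mathcal S$ contains a deficient set of receivers, then $\cY(A)>\cX(U)$. By \eqref{eq:compare}, this has probability at most $e^{-g(A,U)^2}$.

Fix any $S\in\mathcal S$. We have $S+H\subset U\subset S+K$, and $K$ is covered by boundedly many translates of $H$. Hence $c\rho\le\sqrt{|U|}\le2\rho$. By \eqref{eq:g} and Lemma~\ref{lem:gain},
\[
g(A,U)^2\ge\Lambda-512\Theta\rho f+c\Big(\frac{\Lambda\eta}\rho+G\sqrt\eta\Big)L(S)+cGf(k+\rho).
\]
Take $G$ to be a sufficiently large multiple of $\Theta$. Then $cGf\rho\ge512\Theta\rho f$, and the bracket is at least $\Theta$ for either value of $\eta$. By Lemma~\ref{lem:code}(1) and \eqref{eq:f},
\[
g(A,U)^2\ge\Lambda+c\Theta\big(L(S)+kf\big)\ge\Lambda+c\Theta(N+k\log\Lambda).
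\]
Choose $\Theta$ so large that $e^{-g(A,U)^2}\le e^{-\Lambda}(2C_1)^{-N}\Lambda^{-13k}$. Summing over the scales and the codes, we conclude that
\[
p(\beta)\le Ce^{-\Lambda}\log\Lambda\sum_{k,N\ge1}2^{-N}\Lambda^{-k}\le e^{-\Lambda}.\qedhere
\]
\end{proof}

\section{Localization and sharpness of the transition}\label{sec:sharp}

A much coarser approximation suffices in this section. Fix $a_0>0$ with $300a_0\DD\subset K$, and consider a grid of square \emph{cells} of side $a\in(a_0/2,a_0]$. For a union of cells $D$, let $D^+$ be the union of the cells $q'$ such that $q'-q\subset K$ for some cell $q$ of $D$. Then $D^+$ contains $D+0.99K$ and all cells adjacent to $D$. If $D$ is the union of the cells meeting $S$, then $D^+\subset S+K$. So if $S$ is deficient, then
\[
\Phi(D):=\cY(D)-\cX(D^+)>0.
\]

\subsection{Minimal deficient sets are small}
The next proof bounds discrepancy by perimeter through a dyadic decomposition, in the spirit of \cite{Lac}.

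\begin{lemma}\label{lem:local}
Consider the Poisson model on $\R^2/T\Z^2$, where $e^{\Lambda/4}\le T\le e^\Lambda$ and $\Lambda+1\le\beta\le2\Lambda$. Then a.a.s.\ every inclusion-minimal deficient set has diameter at most $C\Lambda^4$.
\end{lemma}

\begin{proof}
Choose $a$ so that $T/a$ is a power of two. A dyadic square of level $j$ consists of $4^j$ cells. The \emph{blocks} are the dyadic squares of level $J$, where $\Lambda\le2^J<2\Lambda$. Call a block \emph{good} if in each of its dyadic subsquares, of any level $j\le J$, the numbers of sources and of receivers differ from their means by at most $2^j\Lambda^{2/3}$, and \emph{bad} otherwise. By \eqref{eq:tails} the blocks are bad with probability at most $e^{-c\Lambda^{1/3}}$, independently of one another. By a union bound, a.a.s.\ every block contains at most $C\Lambda^3$ receivers and no disc of radius $\Lambda^5$ meets more than $\Lambda$ bad blocks. Assume that this is so.

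Let $S$ be a minimal deficient set, let $D$ be the union of the cells meeting $S$, and let $v$ be their number. By minimality $S+K$ is connected. Walking around a spanning tree, we find a path of length at most $Cv$ that visits all the cells of $D$. Hence $\diam S\le Cv$, and $D$ meets at most $C\Lambda(1+v\Lambda^{-5})$ bad blocks.

Let $P$ be a good block containing $v_P$ cells of $D$. Let $b_P$ be the number of its other cells that share a side with one of these. Let $\chi_j$ be the function on $P$ obtained by averaging the indicator of $D\cap P$ over each square of level $j$. The $L^1$ Poincar\'e inequality in the squares of level $j+1$ gives
\[
\|\chi_j-\chi_{j+1}\|_1\le\|\chi_0-\chi_{j+1}\|_1\le C2^jb_P .
\]
The centred measure $\zeta=\cY-\cX+(\beta-\Lambda)\,dx$ satisfies $|\zeta(q)|\le C2^{-j}\Lambda^{2/3}|q|$ on the squares $q\subset P$ of level $j$. Integrating $\chi_0=\chi_J+\sum_{j<J}(\chi_j-\chi_{j+1})$, we get
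\[
\zeta(D\cap P)\le C\Lambda^{-1/3}v_P+C\Lambda^{2/3}(\log\Lambda)\,b_P.
\]
The $b_P$ neighbouring cells lie in $D^+$ and contain at least $c\Lambda b_P$ sources. Since $\beta-\Lambda\ge1$, it follows that
\[
\cY(D\cap P)-\cX(D^+\cap P)\le\zeta(D\cap P)-a^2v_P-c\Lambda b_P\le-cv_P.
\]
For a bad block meeting $D$, the left side is at most $C\Lambda^3$ and $v_P\le4\Lambda^2$. Summing over the blocks gives
\[
0<\Phi(D)\le-cv+C\Lambda^4(1+v\Lambda^{-5}),
\]
and therefore $v\le C\Lambda^4$.
\end{proof}

\subsection{The effect of additional sources}

\begin{prop}\label{prop:sharp}
For large $\Lambda$, all $\beta$ with $\sqrt{\log\Lambda}\le\beta-\Lambda\le\sqrt\Lambda$ and all $s\ge0$,
\[
p(\beta+s)\le e^{-s/100}p(\beta)+e^{-1.2\Lambda}.
\]
\end{prop}

\begin{proof}
Let $p_\cY(\beta)$ be the conditional probability, given $\cY$, that $Q$ contains a deficient set. The first three steps show that
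\begin{equation}\label{eq:quenched}
\PP\big(p_\cY(\beta)>e^{-\Lambda/50}\big)\le e^{-1.2\Lambda}.
\end{equation}
Choose the grid so that $Q$ is a union of cells. Call a cell of $Q^+$ \emph{bad} if its number of sources or of receivers differs from the mean by more than $\Lambda^{2/3}$. Let $\mathcal B$ be the event that more than $\Lambda^{3/4}$ cells are bad. Then
\[
\PP(\mathcal B)\le\big(C\Lambda^{10}e^{-c\Lambda^{1/3}}\big)^{\Lambda^{3/4}}\le e^{-2\Lambda}.
\]

\emph{Step 1.} Suppose that $Q$ contains a deficient set and that $\mathcal B$ does not occur. Let $D$ maximize $\Phi$ among the unions of cells in $Q$, so that $\Phi(D)>0$. Let $b$ be the number of cell sides in $\partial D$, and put $R=\log\Lambda$. We claim that the open disc of radius $R$ about any grid vertex of $\partial D$ contains either a bad cell or at least $cR$ sides of $\partial D$.

If not, the disc contains a concentric annulus of width $10\diam K$ that misses $\partial D$. If the annulus lies outside $D$, delete the part $D_0$ of $D$ that it surrounds. This changes $\Phi$ by $\cX(D_0^+)-\cY(D_0)$, and $D_0^+$ has more cells than $D_0$. If the annulus lies in $D$, add to $D$ the union $O\subset Q$ of the missing cells that it surrounds. This changes $\Phi$ by $\cY(O)-\cX(O\setminus D^+)$, and $O\setminus D^+$ has fewer cells than $O$. No bad cell is involved, so in both cases $\Phi$ increases by at least $a^2\Lambda-CR^2\Lambda^{2/3}>0$. This contradicts maximality and proves the claim.

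Apply the claim to a maximal $2R$-separated set of grid vertices of $\partial D$. It shows that the sides of $\partial D$ are contained in at most
\[
t(b):=C(b/R+\Lambda^{3/4})
\]
discs of radius $3R$ centred at grid vertices of $Q$. Let $\mathcal D$ be the deterministic family of all nonempty unions of cells in $Q$ that have this covering property.

\emph{Step 2.} A member of $\mathcal D$ is determined by its boundary. For given $b$, there are at most $\Lambda^{11t(b)}$ choices of the discs. They contain at most $CR^2t(b)$ sides, from which $b$ can be chosen in at most $R^{2b}(1+R^{-2})^{CR^2t(b)}$ ways. So the number of members with $b$ sides is at most
\[
\exp\big(Cb\log\log\Lambda+C\Lambda^{3/4}\log\Lambda\big).
\]
On the other hand, \eqref{eq:g} and the Brunn--Minkowski inequality show that $g_D:=g(D,D^+)$ satisfies $g_D^2\ge0.98\Lambda+cb\sqrt{\log\Lambda}$. Hence, for each fixed $\theta>0$ and large $\Lambda$,
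\begin{equation}\label{eq:sum}
\sum_{D\in\mathcal D}e^{-\theta g_D^2}\le e^{-0.97\theta\Lambda}.
\end{equation}

\emph{Step 3.} Define $\tau_D$ by $\sqrt{\tau_D}=\sqrt{\Lambda|D|}+\frac45g_D$. Let $\mathcal E_1$ be the event that $\cY(D)\ge\tau_D$ for some $D\in\mathcal D$, and $\mathcal E_2$ the event that $\cX(D^+)\le\tau_D$ for some $D\in\mathcal D$. By \eqref{eq:tails}, and by \eqref{eq:sum} with $\theta=32/25$ and $\theta=1/25$,
\[
\PP(\mathcal E_1)\le e^{-1.24\Lambda},\qquad\PP(\mathcal E_2)\le e^{-0.03\Lambda}.
\]
By Step 1, a deficient set in $Q$ forces one of $\mathcal B,\mathcal E_1,\mathcal E_2$. The event $\mathcal E_1$ depends only on $\cY$, and $\mathcal E_2$ is independent of $\cY$. So outside $\mathcal E_1$ we have $p_\cY(\beta)\le\PP(\mathcal B\mid\cY)+e^{-0.03\Lambda}$. By Markov's inequality, $\PP(\mathcal B\mid\cY)\le e^{-\Lambda/2}$ except with probability $e^{-3\Lambda/2}$. This proves \eqref{eq:quenched}.

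\emph{Step 4.} Let $\mathcal E$ be an increasing event depending on finitely many independent bits, each equal to one with probability $\alpha$. Then $\PP_{\alpha^\gamma}(\mathcal E)\le\PP_\alpha(\mathcal E)^\gamma$ for all $\gamma\ge1$ \cite[Section~2.5]{Gr}. Fix $\cY$, cover $Q+K$ by a grid of small equal squares, and let the bit of a square be one if it contains no source. Take for $\mathcal E$ the event that $Q$ contains a deficient set when the sources are replaced by the centres of the occupied squares. Almost surely no source lies on a curve $y+\partial K$ with $y$ a receiver. Letting the mesh tend to zero, we therefore obtain
\[
p_\cY(\beta+s)\le p_\cY(\beta)^{1+s/\beta}.
\]
Outside the event in \eqref{eq:quenched}, the right side is at most $e^{-s/100}p_\cY(\beta)$. Taking expectations completes the proof.
\end{proof}

\section{The threshold for optimal Monge plans}

We now return to $m$ sources and $n$ receivers on the unit torus and put the estimates together.

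\begin{thm}\label{thm:main}
Let $K$ be the unit ball of an arbitrary norm on $\R^2$. Consider the fundamental max-plus transportation problem between $m=m(n)\ge n$ sources and $n$ receivers, independent and uniform on $\R^2/\Z^2$, with the distance induced by this norm as the cost. There are constants $c,C>0$ and a sequence $m_n^*$, depending only on $K$, such that for large $n$
\[
c\,\frac{f_K(\log n)}{\log n}\le\frac{m_n^*}n-1\le C\,\frac{f_K(\log n)}{\log n},
\]
and
\[
\lim_{n\to\infty}\PP(\text{an optimal Monge plan exists})=
\begin{cases}
1,&\text{if }\ (m-m_n^*)\dfrac{\log n}n\to+\infty,\\[2ex]
0,&\text{if }\ (m-m_n^*)\dfrac{\log n}n\to-\infty.
\end{cases}
\]
\end{thm}

\begin{proof}
By Propositions~\ref{prop:lower} and~\ref{prop:upper} and the continuity of $p$, there is
\[
\beta^*\in[\Lambda+f/72,\ \Lambda+Gf]\qquad\text{with}\qquad p(\beta^*)=p_0.
\]
Put $m_n^*:=n\beta^*/\Lambda$. This sequence obeys the stated bounds. Let
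\[
t_n:=(m-m_n^*)\Lambda/n,\qquad s_n:=\min\big\{|t_n|/2,\sqrt{\log\Lambda}\big\},
\]
and fix $\omega>0$. By \eqref{eq:f}, Proposition~\ref{prop:sharp} applies at both $\beta^*$ and $\beta^*-s_n$.

Suppose first that $t_n\to+\infty$, and let $\beta=\beta^*+s_n$. Then $p(\beta)/p_0\to0$ by Proposition~\ref{prop:sharp}. Define $r$ by $nr^2=\Lambda-\omega$ and dilate the torus by $T=1/r$. Extend the two samples to infinite independent sequences, and realize $\cY$ and $\cX$ as their initial segments of independent Poisson lengths. The means of these lengths are $O(n)$ and satisfy
\[
\frac{n\Lambda}{\Lambda-\omega}\ge n+\frac{\omega n}\Lambda,\qquad
\frac{n\beta}{\Lambda-\omega}=\frac n\Lambda\big(\beta+O(1)\big)\le m-\frac n\Lambda.
\]
Since $n/\Lambda$ is much larger than $\sqrt n$, a.a.s.\ $\cY$ contains all $n$ receivers and $\cX$ is contained in the set of $m$ sources. An $r$-deficient set of the original problem is then deficient in the Poisson model.

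There is a family of at most $CT^2\Lambda^{-10}\le C/p_0$ translates of $Q$ such that every set of diameter at most $C\Lambda^4$ lies in one of them. By Lemma~\ref{lem:local}, the Poisson model has a deficient set with probability at most $Cp(\beta)/p_0+o(1)\to0$. So a.a.s.\ there is no $r$-deficient set. By Lemmas~\ref{lem:hall} and~\ref{lem:cost}, an optimal Monge plan exists with probability at least $1-e^{-\omega}-o(1)$.

Suppose now that $t_n\to-\infty$, so that $m\le2n$, and let $\beta=\beta^*-s_n$. Proposition~\ref{prop:sharp} gives $p_0\le e^{-s_n/100}p(\beta)+o(p_0)$, whence $p(\beta)/p_0\to\infty$. Define $r$ by $nr^2=\Lambda+\omega$ and use the same coupling. This time, a.a.s.\ $\cY$ is contained in the set of $n$ receivers and $\cX$ contains all $m$ sources. The dilated torus contains at least $c/p_0$ disjoint translates of $Q+K$. By independence, the Poisson model has a deficient set with probability at least $1-e^{-cp(\beta)/p_0}\to1$. So a.a.s.\ there is an $r$-deficient set. By Lemmas~\ref{lem:hall} and~\ref{lem:cost}, an optimal Monge plan exists with probability at most $3e^{-\omega}+o(1)$.

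Since $\omega$ is arbitrary, both limits follow.
\end{proof}

\begin{example}
R\'enyi and Sulanke \cite{RS} showed that $f_K(N)\asymp N^{1/3}$ for a disc and $f_K(N)\asymp\log N$ for a polygon. The first order holds for every convex body of positive affine perimeter \cite{Sch}. For the $\ell_q$ norms, Theorem~\ref{thm:main} therefore gives
\[
m_n^*-n\asymp
\begin{cases}
n(\log n)^{-2/3},&1<q<\infty,\\
n\log\log n/\log n,&q=1\text{ or }q=\infty.
\end{cases}
\]
By \eqref{eq:f} these are the two extreme orders. Up to constants, no norm needs more spare sources than the Euclidean one, and none needs fewer than a polygonal one.
\end{example}

\begin{remark}
The theorem determines the order of the critical surplus but not its leading constant. We do not know whether $(m_n^*/n-1)(\log n)^{2/3}$ converges for the Euclidean norm.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AM} A.~Abdelkader and D.~M.~Mount. Economical Delone sets for approximating convex bodies. In \emph{16th Scandinavian Symposium and Workshops on Algorithm Theory}, 2018.

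\bibitem{AALS} M.~Akbarpour, Y.~Alimohammadi, S.~Li, and A.~Saberi. The value of excess supply in spatial matching markets. In \emph{23rd ACM Conference on Economics and Computation}, 2022.

\bibitem{BL} I.~B\'ar\'any and D.~G.~Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35:274--291, 1988.

\bibitem{BMS} P.~Barrios, S.~Mayorga, and E.~Stepanov. On a discrete max-plus transportation problem. arXiv:2602.20136, 2026.

\bibitem{COPW} X.~Cheng, F.~Otto, M.~Palmieri, and A.~Wachtel. A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680, 2026.

\bibitem{DGGMR} O.~Devillers, M.~Glisse, X.~Goaoc, G.~Moroz, and M.~Reitzner. The monotonicity of $f$-vectors of random polytopes. \emph{Electron. Commun. Probab.}, 18, 2013. arXiv:1211.7020.

\bibitem{Ef} B.~Efron. The convex hull of a random set of points. \emph{Biometrika}, 52:331--343, 1965.

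\bibitem{Gr} G.~Grimmett. \emph{Percolation}. Springer, second edition, 1999.

\bibitem{Kan} Y.~Kanoria. Dynamic spatial matching. In \emph{23rd ACM Conference on Economics and Computation}, 2022.

\bibitem{Lac} M.~Laczkovich. Uniformly spread discrete sets in $\R^d$. \emph{J. London Math. Soc. (2)}, 46:39--57, 1992.

\bibitem{LS} T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9:161--187, 1989.

\bibitem{PR} X.~P\'erez-Gim\'enez and A.~Raz. Perfect matchings in the random bipartite geometric graph. Preliminary report, AMS meeting abstract 1161-05-76, 2020.

\bibitem{RS} A.~R\'enyi and R.~Sulanke. \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 2:75--84, 1963.

\bibitem{Sch} C.~Sch\"utt. Random polytopes and affine surface area. \emph{Math. Nachr.}, 170:227--249, 1994.

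\bibitem{SY} P.~W.~Shor and J.~E.~Yukich. Minimax grid matching and empirical measures. \emph{Ann. Probab.}, 19:1338--1348, 1991.

\end{thebibliography}

\end{document}
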